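# Collaborative Clustering without a Model: Efficient Algorithms and the Price of Random Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative clustering, each user rates only $w$ out of $n$ items, and the structure of the items must be learnt from many such users. We solve this problem with no assumption of clusters, user types, low rank or separation. For an arbitrary distribution of binary rating vectors, the goal is to learn the joint law of the ratings of $w$ random items to accuracy $\varepsilon$, and hence to predict one rating from $w-1$ others within $\varepsilon$ of the Bayes error. We give two algorithms that run in time polynomial in $n$, $2^w$ and $1/\varepsilon$. Up to an additive term independent of $n$, HalfSpec needs $O(n4^w/\varepsilon^4)$ users who rate random items, and AnchorSpec needs $O(w^5n2^w/\varepsilon^4)$ users whose items are chosen in advance. Without computational constraints, the sample complexity is $\Theta(n2^w/\varepsilon^4)$ under random and adaptive assignment alike. A low-degree lower bound indicates that under random assignment, efficient algorithms cannot improve on HalfSpec by more than a factor of order $w^2$.

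**Keywords:** collaborative clustering, distribution-free learning, spectral method, statistical-computational gap

## 1. Introduction

A recommender system typically knows very little about each of its users. Ok et al. (2017) showed that this does not prevent it from learning about its items. In their model, items form $K$ clusters and users have $L$ types. Two ratings per user already separate any two distinct item clusters, even though the types of the users remain hidden. Their stated aim is to exploit the structure of the users as far as possible.

Their guarantees require the model to be exact, and their constants depend on it in an unspecified way. It is therefore natural to ask how much of the phenomenon is due to the model. Can a population with an *arbitrary* structure be exploited optimally, from a few ratings per user and a bounded number of ratings per item, by an efficient algorithm? One might expect a negative answer, since the object to be learnt is a tensor of order $w$, with $(2n)^w$ entries and no bound on its rank.

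We show that the answer is positive, and we determine the cost up to factors polynomial in $w$. We also revisit the finding of Ok et al. (2017) that choosing the items shown to users gains only a constant factor. Statistically, this remains true in the worst case over all populations. For efficient algorithms, our results point to a gain exponential in $w$.

### 1.1. Model and Objectives

There are $n$ items, and $w\ge2$ is an integer with $n\ge w^2$. A *population* is any probability distribution $\mu$ on $\{-1,1\}^n$. Users are drawn independently from $\mu$, and a user $x$ gives the rating $x_v$ to item $v$. For a tuple $S$ of items, $\mu_S$ denotes the law of $x_S$. The model of Ok et al. (2017), when all assigned items are rated, is the case where $\mu$ is a mixture of $L$ product distributions whose means are constant on $K$ clusters.

**Available ratings.** Each of $m$ training users rates at most $w$ items. We distinguish three scenarios.

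(i) *Random assignment:* each user rates an independent, uniformly random set of $w$ items.

(ii) *Designed assignment:* the algorithm chooses all the sets before seeing any rating.

(iii) *Adaptive assignment:* each set may depend on the ratings of the earlier users.

**Algorithms and their performance.** Let $S=(v_1,\dots,v_w)$ be a uniformly random tuple of distinct items, and let $x$ be a new user. A *predictor* $g$ guesses $x_{v_w}$ from $S$ and $x_{v_1},\dots,x_{v_{w-1}}$. Let $\mathrm{err}(g)$ be its error probability, and let $\mathrm{err}^*=\min_g\mathrm{err}(g)$ be the error of the Bayes predictor, which knows $\mu$. The *regret* of an algorithm that outputs $g$ is $\mathbb E[\mathrm{err}(g)]-\mathrm{err}^*$.

Our algorithms solve a harder task. They produce a real vector $\hat\mu_S$ for any requested $S$, and we control
$$\mathrm{dist}(\hat\mu)=\mathbb E_S\sum_{y\in\{\pm1\}^w}|\hat\mu_S(y)-\mu_S(y)|.$$
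Guessing the rating with the larger value of $\hat\mu_S$ has error at most $\mathrm{err}^*+\mathrm{dist}(\hat\mu)$. Our upper bounds are for $\mathrm{dist}$ and our lower bounds are for the regret, so each applies to both criteria.

Throughout, $c$ and $C$ are positive universal constants, and $O(\cdot)$ and $\mathrm{poly}(\cdot)$ hide only universal constants. Running times count operations on real numbers, and singular value decompositions are taken to be exact.

### 1.2. Main Results

The table gives the number of users needed, in units of $n/\varepsilon^4$ and up to universal constants, when $n\ge\mathrm{poly}(2^w/\varepsilon)$. Our main contribution is the last column.

| Assignment | Unlimited computation | Polynomial time |
|---|---|---|
| Random | $2^w$ | at most $4^w$; low-degree barrier at $4^w/w^2$ |
| Designed or adaptive | $2^w$ | at most $w^52^w$ |

**Sample complexity.** We begin with the statistical benchmark.

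**Theorem 1** *Let $\varepsilon\le c$ and $n\ge C2^w/\varepsilon^2$.*

*(i) Suppose that an adaptive algorithm asks user $u$ for at most $k_u$ ratings, where the numbers $k_u$ are fixed, and has regret at most $\varepsilon$ on every population. Then $\sum_u2^{k_u}\ge cn4^w/\varepsilon^4$. In particular, $m\ge cn2^w/\varepsilon^4$.*

*(ii) Under random assignment, $O(n2^w/\varepsilon^4)$ users suffice to obtain $\mathbb E\,\mathrm{dist}(\hat\mu)\le\varepsilon$ on every population.*

**Computational limit – Random assignment.** A function of the data has *degree* at most $D$ if it is a sum of functions that each depend on the items and ratings of at most $D$ users. Let $\mathbb Q$ be the law of the data under random assignment when $\mu$ is uniform. Let $\mathbb P$ be its law under the random population of Section 3.1, which has a parameter $L=\lfloor2^w/(64\varepsilon)^2\rfloor$.

**Theorem 2** *Let $\varepsilon\le c$, $n\ge C2^w/\varepsilon^2$ and $m\le cn4^w/(w^2\varepsilon^4)$.*

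*(i) Every function $G$ of degree at most $cn/(w^2\log L)$ satisfies $\mathbb E_{\mathbb P}G\le2^{L^2/2}(\mathbb E_{\mathbb Q}G^2)^{1/2}$.*

*(ii) Suppose that an algorithm has regret at most $\varepsilon$ on every population, using $m-n$ users under random assignment. Then one run of it and $n$ evaluations of its predictor give a test $G\in\{0,1\}$ with $\mathbb E_{\mathbb P}G\ge\varepsilon$ and $\mathbb E_{\mathbb Q}G^2\le e^{-2\varepsilon^2n}$.*

For fixed $w$ and $\varepsilon$, such an algorithm would make the ratio $\mathbb E_{\mathbb P}G/(\mathbb E_{\mathbb Q}G^2)^{1/2}$ exponential in $n$. By (i), this ratio stays bounded up to a degree linear in $n$. This is the usual low-degree evidence of hardness. It is not a proof against all polynomial-time algorithms.

**The HalfSpec algorithm – Random assignment.** Our first algorithm comes within a factor $O(w^2)$ of this barrier.

**Theorem 3** *Let $\varepsilon\in(0,1)$. Under random assignment, HalfSpec uses*
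$$O(n4^w/\varepsilon^4)+\mathrm{poly}(2^w/\varepsilon)$$
*users and achieves $\mathbb E\,\mathrm{dist}(\hat\mu)\le\varepsilon$ on every population. Training, and computing any $\hat\mu_S$, take time $\mathrm{poly}(n,2^w/\varepsilon)$.*

Three remarks are in order.

1. The running time is polynomial for $w=O(\log n)$, although the number of marginals is then superpolynomial.
2. The term linear in $n$ comes from a step that needs only two ratings per user. Running that step with such users multiplies its cost by $O(w^2)$. By Theorem 1(i), this is unconditionally optimal up to a factor $O(w^2)$ when $n$ is large.
3. The same step yields a clustering of the items that is valid for an arbitrary population (Proposition 9).

The Bayes predictor competes with every clustering of the users. For any $L\ge2$, let $\mathrm{OPT}_L$ be the minimum, over $\theta_1,\dots,\theta_L\in\{\pm1\}^n$, of the expected fraction of items on which a user disagrees with her closest $\theta_\ell$.

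**Corollary 4** *Let $w=\max\{2,\lceil\log L/(2\varepsilon^2)\rceil\}$. Under random assignment and for every population, HalfSpec predicts with expected error at most $\mathrm{OPT}_L+2\varepsilon$. It uses $nL^{O(1/\varepsilon^2)}$ users and time $\mathrm{poly}(n,L^{1/\varepsilon^2})$.*

**The AnchorSpec algorithm – Designed assignment.** Our second algorithm reaches the limit of Theorem 1 up to a factor $O(w^5)$, without adaptivity.

**Theorem 5** *Let $\varepsilon\in(0,1)$. With a designed assignment, AnchorSpec uses*
$$O(w^5n2^w/\varepsilon^4)+\mathrm{poly}(2^w/\varepsilon)$$
*users and achieves $\mathbb E\,\mathrm{dist}(\hat\mu)\le\varepsilon$ on every population. Training, and computing any $\hat\mu_S$, take time $\mathrm{poly}(n,2^w/\varepsilon)$.*

## 2. Related Work

Our starting point is Ok et al. (2017). Their algorithm SplitSpec discards most pairs of ratings of a user in order to obtain a matrix with almost independent entries. They observed that keeping all pairs works better in experiments, and left that variant unanalyzed because of the dependencies. HalfSpec keeps all pairs. It removes only half of the dimensions at a time, and as a result its analysis requires second moments only, with no trimming and no random matrix theory.

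Learning from a few observations per user has been studied under rank assumptions. Kleinberg and Sandler (2008) and Rabani et al. (2014) consider mixtures built from a few distributions. Li et al. (2015) learn any mixture supported on a $k$-dimensional subspace, in transportation distance. Like us, they first reduce the dimension using pairs. They need $O(k^4n^3\log n/\varepsilon^6)$ short samples and $(k/\varepsilon)^{O(k)}$ long ones. One-sided matrix completion (Cao et al., 2023; Zhang et al., 2026) estimates a low-rank second moment matrix. Completing a general low-rank tensor of order three from $O(n)$ entries is believed to be intractable (Barak and Moitra, 2016). We escape this barrier because each user also reveals moments of lower order.

Max-norm and trace-norm methods are efficient and agnostic (Srebro and Shraibman, 2005; Hazan et al., 2012). Against $L$ user types, their guarantees require polynomially many ratings per user in $L$, whereas Corollary 4 requires logarithmically many. Bresler et al. (2014) obtain a logarithmic dependence in an online model, where the algorithm chooses the items and the types are incoherent.

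The second step of HalfSpec adapts the iterated projections of Liu and Li (2022) and Diakonikolas and Kane (2024), which produce a tensor train (Oseledets, 2011); see also Do and Dao (2026). These works bound the number of mixture components, and the general procedure of Diakonikolas and Kane uses moments up to twice the target order. We have neither a bound on the components nor moments of order above $w$. The analysis of AnchorSpec uses a form of the Nyström extension (Williams and Seeger, 2001).

Theorem 1(ii) uses the mixture method of Yang and Barron (1999). The factor $2^{k_u}$ in Theorem 1(i) parallels bounds for estimation under communication constraints (Han et al., 2018). Theorem 2 follows the low-degree method (Hopkins, 2018; Kunisky et al., 2019). Its reduction by validation is the one that Ding et al. (2025) used for the stochastic block model.

## 3. Fundamental Performance Limits

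This section fixes notation, constructs the hard populations, and proves Theorems 1 and 2.

### 3.1. Moment Tensor and Hard Populations

Give $Z=[n]\times\{\pm1\}$ the uniform probability measure and let $H=L^2(Z)$. We identify $H^{\otimes j}$ with $L^2(Z^j)$ and write $\|\cdot\|$ and $\|\cdot\|_1$ for the $L^2$ and $L^1$ norms. Define
$$f_x(v,y)=1+yx_v,\qquad T=\mathbb E_{x\sim\mu}\,f_x^{\otimes w}.$$
Then $\langle f_x,f_{x'}\rangle=1+x\cdot x'/n$ and $T(S,y)=2^w\mu_S(y)$. Since $n\ge w^2$, a tuple of $w$ independent uniform items has distinct entries with probability at least $1/2$. Hence any $\hat T$ gives an estimate $\hat\mu_S(y)=2^{-w}\hat T(S,y)$ with
$$\mathrm{dist}(\hat\mu)\le2\|\hat T-T\|_1\le2\|\hat T-T\|.\tag{1}$$

Let $L=\lfloor2^w/(64\varepsilon)^2\rfloor$ and $\gamma=\sqrt{2^w/L}$, so that $64\varepsilon\le\gamma\le1$. Let $\Theta$ be a uniformly random $L\times n$ sign matrix with rows $\theta_\ell$. The hard population is
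$$\mu^\Theta=\frac12\,\mathrm{Unif}+\frac1{4L}\sum_{\ell=1}^L(\delta_{\theta_\ell}+\delta_{-\theta_\ell}).$$
On tuples of distinct items, $2^w\mu^\Theta_S(y)=1+F_\Theta(S,y)$, where
$$F_\Theta=\frac1{4L}\sum_\ell\big(f_{\theta_\ell}^{\otimes w}+f_{-\theta_\ell}^{\otimes w}-2\big).$$
For two matrices $\Theta$ and $\Theta'$, put $\rho_{\ell\ell'}=\theta_\ell\cdot\theta'_{\ell'}/n$ and $\Lambda=\sum_{\ell,\ell'}\rho_{\ell\ell'}^2$. Expanding the inner product gives
$$\Phi:=\langle F_\Theta,F_{\Theta'}\rangle=\frac1{4L^2}\sum_{\ell,\ell'}\ \sum_{k\ge2\text{ even}}\binom wk\rho_{\ell\ell'}^k\in\Big[0,\frac{2^w\Lambda}{8L^2}\Big].\tag{2}$$
We call $\frac12-\mathrm{err}(g)$ the *advantage* of $g$. The next two lemmas are proved in Appendix A.

**Lemma 6** *The advantage of the Bayes predictor of $\mu^\Theta$, averaged over $\Theta$, is at least $\gamma/16$.*

**Lemma 7** *Let $L\le n$. There are a universal constant $c_0\in(0,1]$ and a set $\mathcal G$ with $\Pr\{\Theta\notin\mathcal G\}\le2e^{-n}$ such that $\mathbb E_\Theta\exp(c_0n\Lambda)\le2^{L^2/2}$ for every $\Theta'\in\mathcal G$.*

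By Lemma 6, an algorithm with regret at most $\varepsilon$ has mean advantage at least $3\gamma/64\ge3\varepsilon$.

### 3.2. Proof of Theorem 1

**Information in the ratings.** Let $Y$ consist of the data and the internal randomness of the algorithm. Let $\mu^{\Theta,\ell}$ be obtained from $\mu^\Theta$ by moving the mass $1/(2L)$ of $\pm\theta_\ell$ to the uniform component. It does not depend on $\theta_\ell$.

On any set of $k$ items, the two marginals are at Euclidean distance at most $1/(2L)$, and the second has all entries at least $2^{-k-1}$. Their $\chi^2$ divergence, and hence their KL divergence, is therefore at most $2^k/L^2$. Using the independence of the rows and then the chain rule over users,
$$I(\Theta;Y)\le\sum_\ell I(\theta_\ell;Y\mid\theta_{-\ell})\le\sum_\ell\mathbb E\,\mathrm{KL}\big(\mathrm{Law}_{\mu^\Theta}(Y)\,\|\,\mathrm{Law}_{\mu^{\Theta,\ell}}(Y)\big)\le\frac1L\sum_u2^{k_u}.$$

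**From information to advantage.** The advantage of $g$ equals $\frac12\mathbb E_{S,y}[F_\Theta(S,y)\,y_w\,g]$, where $y$ is uniform. Let $\bar F=\mathbb E[F_\Theta\mid Y]$, and let $\Theta'$ be a conditionally independent copy of $\Theta$ given $Y$. Since $g$ is determined by $Y$, the mean advantage is at most
$$\mathbb E\|\bar F\|_1\le(\mathbb E\|\bar F\|^2)^{1/2}=(\mathbb E\Phi)^{1/2}.$$
The Donsker–Varadhan inequality and Lemma 7 give
$$c_0n\,\mathbb E[\Lambda\mathbb 1_{\{\Theta'\in\mathcal G\}}]\le I(\Theta;\Theta')+L^2\le I(\Theta;Y)+L^2.$$
Moreover $\mathbb E[\Lambda\mathbb 1_{\{\Theta'\notin\mathcal G\}}]\le2L^2e^{-n}$. Combining these bounds with (2),
$$\Big(\frac{3\gamma}{64}\Big)^2\le\mathbb E\Phi\le C\gamma^2\Big(\frac{\sum_u2^{k_u}}{nL^2}+\frac Ln\Big).$$
Our assumption on $n$ makes $L/n$ as small as needed. Hence $\sum_u2^{k_u}\ge cnL^2$, which proves (i).

**Upper bound.** Let $M=\lceil2^{w+2}/\varepsilon^2\rceil$. Consider the at most $2^{nM}$ populations of the form
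$$\nu=\frac{\delta_{x^1}+\dots+\delta_{x^M}+2^w\,\mathrm{Unif}}{M+2^w}.$$
If $x^1,\dots,x^M$ are drawn from $\mu$, then $\nu_S(y)=(N_y+1)/(M+2^w)$ with $N_y$ binomial, and $\mathbb E[1/(N_y+1)]\le1/((M+1)\mu_S(y))$. By Jensen's inequality,
$$\mathbb E\,\mathrm{KL}(\mu_S\|\nu_S)\le\log\frac{M+2^w}{M+1}\le\frac{2^w}M.$$
So one fixed $\nu$ satisfies this bound on average over $S$.

Put the uniform prior on these populations. The KL divergence from the true law of the data to the Bayes mixture is at most $m2^w/M+nM$. Let $\hat\mu$ be the average of the $m$ successive predictive distributions. By the chain rule and convexity, $\mathbb E\,\mathbb E_S\mathrm{KL}(\mu_S\|\hat\mu_S)\le2^w/M+nM/m$. This is at most $\varepsilon^2/2$ for $m=\lceil4nM/\varepsilon^2\rceil$, and Pinsker's inequality gives (ii). ∎

### 3.3. Proof of Theorem 2

List the items of each user in random order. The likelihood ratio of $\mathbb P$ to $\mathbb Q$ is $\mathbb E_\Theta\prod_u(1+F_\Theta(S_u,y_u))$, and $F_\Theta$ is centered under $\mathbb Q$. Its projection on the functions of degree at most $D$ is therefore obtained by keeping the products of at most $D$ factors $F_\Theta$. The law of one user under $\mathbb Q$ has density at most $2$ on $Z^w$. So the squared norm of the projection is at most
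$$\sum_{j\le D}\binom mj2^j\big\|\mathbb E_\Theta F_\Theta^{\otimes j}\big\|^2\le\mathbb E\sum_{j\le D}\frac{(2m\Phi)^j}{j!},\tag{3}$$
where $\Theta$ and $\Theta'$ are now independent. By assumption, $m\le c_0nL^2/w^2$.

Consider the event that $\Theta'\in\mathcal G$ and $|\rho_{\ell\ell'}|\le1/w$ for all $\ell,\ell'$. On it, the inner sum in (2) is at most $\cosh(w\rho_{\ell\ell'})-1\le w^2\rho_{\ell\ell'}^2$, so $2m\Phi\le c_0n\Lambda$. By Lemma 7, this event contributes at most $2^{L^2/2}$ to (3).

By Hoeffding's inequality, its complement has probability at most $4L^2e^{-n/(2w^2)}$. We always have $2m\Phi\le nL^3$, so the sum in (3) is at most $(enL^3/D)^D$. For $D=cn/(w^2\log L)$ with $c$ small, this is at most $e^{n/(2w^2)}$, because $L\ge2^w$. Thus (3) is at most $2^{L^2/2}+4L^2\le2^{L^2}$, and the Cauchy–Schwarz inequality gives (i).

For (ii), let $G=1$ if the predictor is correct on a fraction at least $\frac12+\varepsilon$ of the $n$ unused users. Under $\mathbb Q$, this has probability at most $e^{-2\varepsilon^2n}$. Under $\mathbb P$, the advantage is at most $1/2$ and has mean at least $3\varepsilon$, so it is at least $2\varepsilon$ with probability at least $2\varepsilon$. In that case $G=1$ with probability at least $1-e^{-2\varepsilon^2n}\ge1/2$. ∎

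## 4. The HalfSpec Algorithm

HalfSpec estimates $T$ in $L^2$ to a given accuracy $\delta\in(0,1)$. The Half step replaces $H$ by a subspace whose dimension does not depend on $n$. The Spec step then estimates $T$ in compressed form.

It is convenient to sample items with replacement. To simulate this, draw $w$ independent uniform items, keep only their pattern of coincidences, and fill it with the items of the user in random order. A user $x$ then provides $w$ conditionally independent pairs $z_i=(v_i,x_{v_i})$, with $v_i$ uniform.

Let $\zeta_z\in H$ be defined by $\langle\zeta_z,\phi\rangle=\phi(z)$, and write $\zeta_i=\zeta_{z_i}$. Given $x$, the pair $z_i$ has density $f_x\le2$. Hence
$$\mathbb E[\zeta_i\mid x]=f_x,\qquad\mathbb E[\zeta_i\otimes\zeta_i\mid x]\preceq2I.\tag{4}$$
Write $\zeta_{a:b}=\zeta_a\otimes\dots\otimes\zeta_b$. By (4), any orthogonal projector $Q$ on $H^{\otimes j}$ satisfies
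$$\mathbb E[\|Q\zeta_{1:j}\|^2\mid x]\le2^j\,\mathrm{rank}(Q).\tag{5}$$
In Algorithm 1, every average uses fresh users, and eigenvectors are ranked by the absolute value of their eigenvalue.

> **Algorithm 1** HalfSpec
>
> **Parameters:** $\tau=c\delta^2/(w2^w)$ and $r=\lceil\tau^{-2}\rceil$.
>
> **1. Half step.** Set $P\leftarrow I$. For $t=0,1,\dots$, while $N=\mathrm{rank}(P)>r$:
> - Let $\hat M$ be the average of $\frac1{w(w-1)}\sum_{i\ne j}P\zeta_i\otimes P\zeta_j$ over $m_t=\lceil2n\,2^{-t/2}/(w\tau)^2\rceil$ users.
> - Replace $P$ by the projector on the top $\lfloor N/2\rfloor$ eigenvectors of $\hat M$ in the range of $P$.
>
> **2. Spec step.** Set $P_1\leftarrow P$ and $\bar w=\lfloor w/2\rfloor$. For $j=2,\dots,\bar w$:
> - Set $Q_j=P_{j-1}\otimes P$. Let $\hat M_j$ be the symmetrized average of $Q_j\zeta_{1:j}\otimes Q_j\zeta_{j+1:2j}$ over $r^6$ users.
> - Let $P_j$ project on the top $r$ eigenvectors of $\hat M_j$ in the range of $Q_j$ (all of them if there are fewer).
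>
> Set $\Pi=P_{\bar w}\otimes P_{\bar w}$, with one more factor $P$ if $w$ is odd.
>
> **Output:** the average $\hat T$ of $\Pi\zeta_{1:w}$ over $r^6$ users.

### 4.1. Dimension Reduction (the Half step)

Define $X^{(j)}:L^2(\mu)\to H^{\otimes j}$ by $X^{(j)}h=\mathbb E[h(x)f_x^{\otimes j}]$, and write $X=X^{(1)}$. For $s\in Z^{w-j}$, let $h_s(x)=f_x^{\otimes(w-j)}(s)$. Then $T(\cdot,s)=X^{(j)}h_s$. Hence every linear map $A$ on $H^{\otimes j}$ satisfies
$$\|(A\otimes I)T\|^2=\mathbb E_s\|AX^{(j)}h_s\|^2,\qquad\text{where }\ \mathbb E_s\|h_s\|^2=2^{w-j}.\tag{6}$$
The functions $h_s$ do not depend on the data. It is therefore enough to preserve each fixed vector $Xh$ in expectation, and we never need to bound the spectral norm of the noise. The next lemma is proved in Appendix B.

**Lemma 8** *After the Half step, $\mathbb E\|(I-P)Xh\|^2\le C\tau\|h\|^2$ for every fixed $h\in L^2(\mu)$.*

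The projector $I-P^{\otimes w}$ is dominated by the sum of the $w$ projectors that apply $I-P$ at a single position. Since $T$ is symmetric, (6) and Lemma 8 give
$$\mathbb E\|T-P^{\otimes w}T\|^2\le Cw2^w\tau.\tag{7}$$
The Half step also clusters the items, as shown in Appendix C.

**Proposition 9** *From $P$, one can compute in polynomial time a partition of the items into $\exp(\mathrm{poly}(2^w/\delta))$ clusters with the following property. Let $\tilde\mu_S$ be the law of the ratings when each item of $S$ is replaced by an independent uniform member of its cluster. Then $\mathbb E\,\mathrm{dist}(\tilde\mu)\le\delta$.*

### 4.2. Tensor Estimation (the Spec step)

The range of $P^{\otimes w}$ may still have dimension $r^w$. The Spec step reduces this to $r^3$, one position at a time. Compressing $j$ positions takes $2j$ ratings from the same user, which is why the two halves of the tensor are compressed separately.

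**Theorem 10** *HalfSpec uses $O(n4^w/\delta^4)+\mathrm{poly}(2^w/\delta)$ users and satisfies $\mathbb E\|\hat T-T\|^2\le\delta^2$. Training, and evaluating $\langle\hat T,\phi_1\otimes\dots\otimes\phi_w\rangle$ for given $\phi_i\in H$, take time $\mathrm{poly}(n,2^w/\delta)$.*

The proof is in Appendix D. Theorem 3 follows from (1) with $\delta=\varepsilon/2$. Corollary 4 is proved in Appendix E.

## 5. The AnchorSpec Algorithm

Call the other $w-1$ items shown together with an item its *context*. Under random assignment with $w\ge3$ and $n$ large, contexts are almost never repeated. A design can show every item within the same small pool of contexts, which turns the estimation on this pool into a matrix problem. The difficulty is then to predict on tuples in which all $w$ items are new. AnchorSpec first learns the tensor on a small set of anchor items, and then extends it to all items, one position at a time.

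Set
$$\delta=c\varepsilon/w,\quad b=\lceil4^w/\delta^4\rceil,\quad J=\lceil b2^w/\delta^2\rceil,\quad J'=J2^{w-1},\quad d=\lceil2^w/\delta^2\rceil,\quad\bar m=\lceil d/\delta^2\rceil.$$
If $n<(J'\bar m)^2$, then $n\le\mathrm{poly}(2^w/\varepsilon)$, and running HalfSpec on a random assignment proves Theorem 5. We therefore assume that $n\ge(J'\bar m)^2$.

The anchors $i_1,\dots,i_b$ are independent uniform items. Let $Z_0=[b]\times\{\pm1\}$, $H_0=L^2(Z_0)$ and $f^0_x(a,y)=1+yx_{i_a}$. Define
$$X_0h=\mathbb E[h(x)f_x^0],\qquad T_j=\mathbb E\big[f_x^{\otimes j}\otimes(f_x^0)^{\otimes(w-j)}\big].$$
Thus $T_0$ involves only anchors, and $T_w=T$.

A context for position $j$ is an element of $[n]^{j-1}\times[b]^{w-j}$, which specifies the items at the other positions. Let $\mathcal P$ be a list of such contexts, and let $A$ be a function on $Z^j\times Z_0^{w-j}$. We write $|A|_{\mathcal P}$ for the average of $|A|$ over the contexts in $\mathcal P$, all items at position $j$, and all rating patterns.

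> **Algorithm 2** AnchorSpec
>
> **1. Anchor step.** Run HalfSpec on uniform tuples from $[b]$ with accuracy $\delta$, obtaining an estimate $\hat T_0$ of $T_0$.
>
> **2. Extension step.** For $j=1,\dots,w$:
> - Draw a list $\mathcal P_j$ of $J$ independent uniform contexts for position $j$.
> - Using fresh users, compute the estimate $U_j$ of Lemma 11.
> - For a linear map $B:H_0\to H$, let $\hat T_j(B)$ be the result of applying $B$ at position $j$ of $\hat T_{j-1}$.
> - Find $B_j$ minimizing $|\hat T_j(B)-U_j|_{\mathcal P_j}$ over $\|B\|_{op}\le1$, to within $\delta$. Set $\hat T_j=\hat T_j(B_j)$.
>
> **Output:** $\hat T_w$.

The analysis rests on two lemmas. The first shows that a fixed pool can be learnt from about $2^w/\delta^4$ users per item.

**Lemma 11** *Fix the anchors and $\mathcal P_j$. From $n\bar m+J'^2$ users, assigned in advance, one can compute in polynomial time an estimate $U_j$ with $\mathbb E|U_j-T_j|_{\mathcal P_j}\le C\delta$.*

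The second shows that a good map $B$ exists. The constant $1$ in front of $\|X_0h\|_1$ is essential, because it makes the errors of the $w$ rounds add up instead of multiplying.

**Lemma 12** *There are a linear map $R:H_0\to H$ with $\|R\|_{op}\le1$ and a number $\beta\ge0$, both depending only on $\mu$ and the anchors, such that $\mathbb E\beta\le Cb^{-1/4}$ and, for all $h\in L^2(\mu)$,*
$$\|RX_0h-Xh\|\le\beta\|h\|,\qquad\|Xh\|_1\le\|X_0h\|_1+\beta\|h\|.$$

Both lemmas and Theorem 5 are proved in Appendix F.

## 6. Conclusion

We have shown that learning from users with few ratings requires no model. For fixed $w$ and $\varepsilon$, a bounded number of ratings per item suffices to predict within $\varepsilon$ of the Bayes error, in polynomial time and for every population. The way items are assigned does not affect the order of the minimax sample complexity. The low-degree evidence indicates that it changes the base of the exponential, from $2$ to $4$, for efficient algorithms.

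The factors $w^2$ and $w^5$ between our bounds remain open. Our additive terms are polynomials of high degree that we did not optimize. It would also be valuable to derive the barrier of Theorem 2 from a standard hardness assumption.

## Appendix A. Proofs of Lemmas 6 and 7

**Lemma 6.** On a tuple $S$, the Bayes advantage is
$$\frac12\sum_{a\in\{\pm1\}^{w-1}}|\mu^\Theta_S(a,1)-\mu^\Theta_S(a,-1)|.$$
Each difference equals $W/(4L)$, where $W$ is a sum of $L$ independent symmetric variables in $\{0,\pm1\}$, each nonzero with probability $2^{2-w}$. Thus $\sigma^2=\mathbb EW^2=4/\gamma^2\ge1$ and $\mathbb EW^4\le\sigma^2+3\sigma^4\le4\sigma^4$. By Hölder's inequality, $\mathbb E|W|\ge\sigma^3/(\mathbb EW^4)^{1/2}\ge1/\gamma$. The mean advantage is therefore at least $2^{w-2}/(4L\gamma)=\gamma/16$. ∎

**Lemma 7.** An $L\times n$ random sign matrix has operator norm at most $C(\sqrt L+\sqrt n+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5). So we may take $\mathcal G=\{\|\Theta'\|_{op}^2\le C_0n\}$ for a universal $C_0\ge1$. Let $\Theta'\in\mathcal G$, let $\theta$ be a uniform sign vector, and let $\xi$ be standard Gaussian in $\mathbb R^L$. With Euclidean norms,
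$$\mathbb E\exp\frac{|\Theta'\theta|^2}{4C_0n}=\mathbb E\exp\frac{\xi\cdot\Theta'\theta}{\sqrt{2C_0n}}\le\mathbb E\exp\frac{|\Theta'^\top\xi|^2}{4C_0n}\le\mathbb Ee^{|\xi|^2/4}=2^{L/2}.$$
Since $n\Lambda=\sum_\ell|\Theta'\theta_\ell|^2/n$, the claim follows with $c_0=1/(4C_0)$. ∎

## Appendix B. Proof of Lemma 8

Consider round $t$ and condition on the earlier rounds. Let $P$ be the current projector, $N$ its rank, and $P'$ the next projector. Put
$$M=PXX^*P=\mathbb E\hat M,\qquad\Delta=\hat M-M,\qquad\sigma^2=\frac N{m_tw^2}.$$
We have $\mathrm{tr}M\le2$ and $N>\tau^{-2}\ge w$. Since $N\le2n2^{-t}$, we also have $\sigma\le\tau2^{-t/4}$.

**Variance of one user.** Given $x$, write $P\zeta_i=a+\eta_i$ with $a=Pf_x$. By (4), the $\eta_i$ are independent and centered, with covariance at most $2P$. Let $\bar\eta$ be their average. The contribution of this user to $\hat M$, applied to a vector $\phi$ in the range of $P$, is
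$$a\langle a,\phi\rangle+a\langle\bar\eta,\phi\rangle+\bar\eta\langle a,\phi\rangle+\frac1{w(w-1)}\sum_{i\ne j}\eta_i\langle\eta_j,\phi\rangle.$$
The conditional second moments of these four terms are at most
$$2\langle a,\phi\rangle^2,\qquad\frac{4\|\phi\|^2}w,\qquad\frac{2N}w\langle a,\phi\rangle^2,\qquad\frac{8N\|\phi\|^2}{w(w-1)}.$$
The last bound holds because terms from different unordered pairs are uncorrelated. Using $N\ge w$ and $\mathbb E\langle a,\phi\rangle^2=\langle\phi,M\phi\rangle$, and averaging over $m_t$ users, we get
$$\mathbb E\|\Delta\phi\|^2\le C\sigma^2\big(\|\phi\|^2+w\langle\phi,M\phi\rangle\big).\tag{8}$$

**Discarded eigenvalues.** Summing (8) over an orthonormal basis gives $\mathbb E\|\hat M\|_F^2\le4+C\sigma^2N$. Every discarded eigenvalue has square at most $2\|\hat M\|_F^2/N$. With $s=\sigma+N^{-1/2}\le2\tau$, it follows that
$$\mathbb E\|(P-P')\hat M\|_{op}^2\le Cs^2.\tag{9}$$

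**Loss in one round.** Let $\|h\|\le1$, and let $(\lambda_i,e_i)$ be the eigenpairs of $M$. The singular value decomposition of $PX$ gives $PXh=\sum_i\sqrt{\lambda_i}\,h_ie_i$ with $\sum_ih_i^2\le1$. Set $\phi=\sum_{\lambda_i>s}h_ie_i/\sqrt{\lambda_i}$. Then $PXh=\phi_0+M\phi$, where
$$\|\phi_0\|^2\le s,\qquad\|\phi\|^2\le1/s,\qquad\langle\phi,M\phi\rangle\le1.$$
The vector $\phi$ does not depend on the users of this round, and
$$(P-P')Xh=(P-P')(\phi_0+\hat M\phi-\Delta\phi).$$
By (8) and (9), $\mathbb E\|(P-P')Xh\|^2\le C(s+ws^2)\le Cs$.

**Sum over rounds.** The subspaces discarded in different rounds are orthogonal, so the squared losses add. The values of $\sigma$ sum to $O(\tau)$. So do the values of $N^{-1/2}$, since $N$ exceeds $\tau^{-2}$ and is at least halved in each round. ∎

This proof applies to users with $k\in[2,w]$ ratings, after replacing $w$ by $k$ in $\hat M$ and $m_t$. This justifies the second remark after Theorem 3.

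## Appendix C. Proof of Proposition 9

Represent item $v$ by $u_v=(P\zeta_{(v,1)},P\zeta_{(v,-1)})$. The mean of $\|u_v\|^2$ over items is $2\,\mathrm{rank}(P)\le2r$. Put the items with $\|u_v\|^2>2r/\tau$ in one exceptional cluster, which contains a fraction at most $\tau$ of the items. Group the others according to a grid with cells of diameter $\sqrt\tau$. This gives at most $(Cr/\tau)^{2r}$ clusters. Let $E$ be the orthogonal projector of $H$ that averages over each cluster, for each rating separately.

Let $\|h\|\le1$. Then $|Xh|\le2$ pointwise and $\|Xh\|^2\le2$. For a fixed rating, the function $PXh(z)=\langle P\zeta_z,Xh\rangle$ varies by at most $\sqrt{2\tau}$ on each grid cluster. Compare $Xh$ with the function that vanishes on the exceptional cluster and, on any other cluster, takes the values of $PXh$ at a representative. This gives
$$\|(I-E)Xh\|^2\le8\tau+2\|(I-P)Xh\|^2.$$
Hence Lemma 8, and therefore (7), hold with $E$ in place of $P$. The tensor of $\tilde\mu$ is $E^{\otimes w}T$, and we conclude by (1). ∎

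## Appendix D. Proof of Theorem 10

**Compression.** Condition on $Q_j$. Let $M_j=Q_jX^{(j)}X^{(j)*}Q_j=\mathbb E\hat M_j$ and $\Delta_j=\hat M_j-M_j$. The two blocks of ratings are independent given $x$, so (5) gives $\mathbb E\|\Delta_j\|_F^2\le(2^jr^2)^2/r^6$. Since $\mathrm{tr}M_j\le2^j$, the $(r+1)$-th eigenvalue of $M_j$ is at most $2^j/r$. By Weyl's inequality,
$$\|(Q_j-P_j)X^{(j)}\|_{op}^2=\|(Q_j-P_j)M_j(Q_j-P_j)\|_{op}\le2^j/r+2\|\Delta_j\|_F.$$
Together with (6), this yields $\mathbb E\|((Q_j-P_j)\otimes I)T\|^2\le3\cdot2^w/r$. Next,
$$P^{\otimes\bar w}-P_{\bar w}=\sum_{j=2}^{\bar w}(Q_j-P_j)\otimes P^{\otimes(\bar w-j)}.$$
Hence $P^{\otimes w}-\Pi$ is dominated by a sum of at most $w$ projectors, each of which applies some $Q_j-P_j$ at $j$ positions. Since $T$ is symmetric, $\mathbb E\|(P^{\otimes w}-\Pi)T\|^2\le3w2^w/r$.

**Estimation.** The rank of $\Pi$ is at most $r^3$, so (5) gives $\mathbb E\|\hat T-\Pi T\|^2\le2^w/r^3$. These two errors and the error in (7) lie in orthogonal subspaces. Therefore $\mathbb E\|\hat T-T\|^2\le Cw2^w\tau\le\delta^2$, if the constant in $\tau$ is small enough.

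**Cost.** The Half step uses $O(n/(w\tau)^2)=O(n4^w/\delta^4)$ users, and the Spec step uses at most $wr^6$. We store an orthonormal basis of the range of $P_j$ in the product basis of the range of $P_{j-1}\otimes P$. This is a matrix of size at most $r^2\times r$. The coordinates of $P_j(\phi_1\otimes\dots\otimes\phi_j)$ then follow from those of $P_{j-1}(\phi_1\otimes\dots\otimes\phi_{j-1})$ and $P\phi_j$ by one matrix product. The tensor $\hat T$ has at most $r^3$ coordinates. All operations therefore take time $\mathrm{poly}(n,r)$. ∎

## Appendix E. Proof of Corollary 4

Fix optimal vectors $\theta_1,\dots,\theta_L$, and predict $x_{v_1},\dots,x_{v_w}$ in turn by randomized exponential weights with these $L$ experts. On any sequence, the expected number of mistakes exceeds that of the best expert by at most $\sqrt{(w/2)\log L}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). The best expert makes at most $w\,\mathrm{OPT}_L$ mistakes on average.

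Each of the $w$ predictions uses at most $w-1$ ratings of other random items, so its error is at least $\mathrm{err}^*$. Hence $\mathrm{err}^*\le\mathrm{OPT}_L+\sqrt{\log L/(2w)}\le\mathrm{OPT}_L+\varepsilon$. Now apply Theorem 3. ∎

## Appendix F. Proof of Theorem 5

We use the following consequence of symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). If $a,a_1,\dots,a_J$ are i.i.d. vectors in a Euclidean space, then
$$\mathbb E\sup_{\|\phi\|\le1}\Big|\frac1J\sum_{i=1}^J|\langle a_i,\phi\rangle|-\mathbb E|\langle a,\phi\rangle|\Big|^2\le\frac{16\,\mathbb E\|a\|^2}J.\tag{10}$$
Let $e_j=\mathbb E\|\hat T_j-T_j\|_1$. By Theorem 10, $e_0\le\delta$. We show that $e_j\le e_{j-1}+C\delta$.

**The map $R$ is a good candidate.** Let $\bar T_{j-1}$ and $\bar T_j(R)$ be defined like $\hat T_{j-1}$ and $\hat T_j(R)$, with the same maps $B_1,\dots,B_{j-1}$ but starting from $T_0$ instead of $\hat T_0$. All the maps are contractions, so this changes each tensor by at most $\|\hat T_0-T_0\|$ in $L^2$.

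Let $s$ specify the items and ratings at all positions other than $j$, and define
$$h_s(x)=\big(B_1f_x^0\otimes\dots\otimes B_{j-1}f_x^0\otimes(f_x^0)^{\otimes(w-j)}\big)(s),\qquad h'_s(x)=\big(f_x^{\otimes(j-1)}\otimes(f_x^0)^{\otimes(w-j)}\big)(s).$$
Both $\mathbb E_s\|h_s\|^2$ and $\mathbb E_s\|h'_s\|^2$ are at most $2^{w-1}$. At fixed $s$, as functions of position $j$,
$$\bar T_{j-1}=X_0h_s,\qquad T_{j-1}=X_0h'_s,\qquad\bar T_j(R)=RX_0h_s,\qquad T_j=Xh'_s.$$
Lemma 12 holds for all $h$ simultaneously, so
$$\|RX_0h_s-Xh'_s\|_1\le\beta\|h_s\|+\|X_0(h_s-h'_s)\|_1+\beta\|h_s-h'_s\|.$$
Average over $s$ and use $2^{w/2}\,\mathbb E\beta\le C\delta$. This gives
$$\mathbb E\|\hat T_j(R)-T_j\|_1\le e_{j-1}+C\delta.\tag{11}$$

**The pool is representative.** Let
$$\Gamma=\sup_{\|B\|_{op}\le1}\Big|\,|\hat T_j(B)-T_j|_{\mathcal P_j}-\|\hat T_j(B)-T_j\|_1\Big|.$$
Condition on the anchors and on $\hat T_{j-1}$, which are independent of $\mathcal P_j$. Fix $z\in Z$ at position $j$, and ratings $y$ at the other positions. For a context $S$, let $a_S\in H_0\oplus\mathbb R$ consist of the slice of $\hat T_{j-1}$ at $(S,y)$ and the number $T_j(S,y,z)$. Then
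$$(\hat T_j(B)-T_j)(S,y,z)=\langle a_S,(B^*\zeta_z,-1)\rangle.$$
Let $\Gamma_{y,z}^2$ be the supremum in (10) for these vectors. We have $\mathbb E_z\|B^*\zeta_z\|^2=\|B\|_F^2\le2b$. By homogeneity and the Cauchy–Schwarz inequality, $\Gamma^2\le(1+2b)\,\mathbb E_{y,z}\Gamma_{y,z}^2$. Since $\|\hat T_{j-1}\|\le\|\hat T_0\|$ and $\|T_j\|^2\le2^w$, (10) gives
$$\mathbb E\Gamma^2\le\frac{16(1+2b)(\mathbb E\|\hat T_0\|^2+2^w)}J\le C\delta^2.\tag{12}$$

**Conclusion.** Since $R$ is feasible, the choice of $B_j$ implies
$$\|\hat T_j-T_j\|_1\le\|\hat T_j(R)-T_j\|_1+2\Gamma+2|U_j-T_j|_{\mathcal P_j}+\delta.$$
By (11), (12) and Lemma 11, $e_j\le e_{j-1}+C\delta$. Thus $e_w\le Cw\delta\le\varepsilon/2$, and (1) gives the claimed accuracy.

The number of users is $wn\bar m+\mathrm{poly}(2^w/\varepsilon)$, where $wn\bar m=O(w^5n2^w/\varepsilon^4)$. No assignment depends on a rating. Each $B_j$ solves a convex program in $4nb$ variables, whose objective has $Jn2^w$ terms. Its coefficients, as well as the values of $\hat T_w$, are inner products of $\hat T_0$ with product vectors. Theorem 10 and the ellipsoid method therefore give the running time. ∎

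### F.1. Proof of Lemma 11

**The estimator.** Index rows by the $J'$ pairs $\alpha=(S,y)$, where $S$ is an entry of the list $\mathcal P_j$ and $y\in\{\pm1\}^{w-1}$. Index columns by $z=(v,y')\in Z$. Let
$$\pi_\alpha=\Pr\{x_S=y\}/J,\qquad p_{\alpha z}=\Pr\{x_S=y,\ x_v=y'\}/J.$$
On the pool, $T_j=2^wJp$. An estimate $\hat p$ thus gives $U_j=2^wJ\hat p$, with $|U_j-T_j|_{\mathcal P_j}=\frac1n\sum_{\alpha,z}|\hat p_{\alpha z}-p_{\alpha z}|$.

Give each of $J'^2$ users a uniform context from the pool, and let $\hat\pi$ be the empirical frequencies. Set $\omega_\alpha=\hat\pi_\alpha+1/J'$, so that $\sum_\alpha\omega_\alpha=2$. For every item $v$, give each of $\bar m$ further users the item $v$ and an independent uniform context from the pool. Let $\tilde p$ be the empirical frequencies, computed separately for each $v$. Define
$$A_{\alpha z}=\frac{p_{\alpha z}}{\sqrt{n\omega_\alpha}},\qquad\tilde A_{\alpha z}=\frac{\tilde p_{\alpha z}}{\sqrt{n\omega_\alpha}}.$$
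Let $\hat A$ be the best rank-$d$ approximation of $\tilde A$, and set $\hat p_{\alpha z}=\sqrt{n\omega_\alpha}\,\hat A_{\alpha z}$. By the Cauchy–Schwarz inequality, $|U_j-T_j|_{\mathcal P_j}\le2\|\hat A-A\|_F$.

**Weights.** Let $\kappa=\max_\alpha\pi_\alpha/\omega_\alpha$. Then $\kappa\le1+J'\max_\alpha|\hat\pi_\alpha-\pi_\alpha|$, so $\mathbb E\kappa\le2$. We condition on $\omega$ from now on.

**Signal.** We have $A=\mathbb E[a_xb_x^\top]$, where
$$(a_x)_{(S,y)}=\frac{\mathbb 1_{\{x_S=y\}}}{J\sqrt{\omega_{(S,y)}}},\qquad(b_x)_{(v,y')}=\frac{\mathbb 1_{\{x_v=y'\}}}{\sqrt n}.$$
In Euclidean norm, $|b_x|=1$ and $\mathbb E|a_x|^2=\frac1J\sum_\alpha\pi_\alpha/\omega_\alpha\le\kappa2^w$. So the nuclear norm satisfies $\|A\|_*\le\sqrt{\kappa2^w}$, whatever the size of the pool.

**Noise.** The matrix $\Delta=\tilde A-A$ consists of $n$ independent blocks $\Delta_v$ of two columns each. They satisfy
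$$\mathbb E[\Delta_v\Delta_v^\top]\preceq\frac{\mathrm{diag}(\pi_\alpha/\omega_\alpha)}{n\bar m},\qquad\|\Delta_v\|_F^2\le\frac{4J'}n.$$
Hence $\mathbb E\|\Delta\Delta^\top-\mathbb E\Delta\Delta^\top\|_F^2\le16J'^2/n$. Since $n\ge(J'\bar m)^2$, it follows that $\mathbb E\|\Delta\|_{op}^2\le(\kappa+4)/\bar m$.

**Truncation.** Let $A_d$ be the best rank-$d$ approximation of $A$. The $(d+1)$-th singular value of $A$ is at most $\|A\|_*/d$, so $\|A-A_d\|_F\le\|A\|_*/\sqrt d$. By Weyl's inequality, $\|\hat A-A_d\|_{op}\le2\|A\|_*/d+2\|\Delta\|_{op}$, and this matrix has rank at most $2d$. Therefore
$$\|\hat A-A\|_F\le C\big(\|A\|_*/\sqrt d+\sqrt d\,\|\Delta\|_{op}\big).$$
Taking expectations, also over $\omega$, gives $\mathbb E\|\hat A-A\|_F\le C\big(\sqrt{2^w/d}+\sqrt{d/\bar m}\big)\le C\delta$. ∎

### F.2. Proof of Lemma 12

View the coordinate $x_v$ as a unit vector of $L^2(\mu)$. Then
$$X^*X=1\otimes1+\frac1n\sum_{v=1}^nx_v\otimes x_v,\qquad X_0^*X_0=1\otimes1+\frac1b\sum_{a=1}^bx_{i_a}\otimes x_{i_a}.$$
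Hence $\mathbb E\|X^*X-X_0^*X_0\|_F^2\le1/b$. Set
$$\lambda=\|X^*X-X_0^*X_0\|_{op}+1/b,\qquad\Sigma=X_0^*X_0+\lambda I,\qquad R=X\Sigma^{-1}X_0^*.$$
The operator $\Sigma$ dominates both $X^*X$ and $X_0^*X_0$. So $X\Sigma^{-1/2}$ and $\Sigma^{-1/2}X_0^*$ are contractions, and $\|R\|_{op}\le1$. Moreover $X-RX_0=\lambda X\Sigma^{-1}$ has norm at most $\sqrt\lambda$, and $\mathbb E\sqrt\lambda\le Cb^{-1/4}$.

Finally, $\|Xh\|_1$ is the average over $y$ and $v$ of $|\langle h,1+yx_v\rangle|$, and $\|X_0h\|_1$ is the same average with $v$ running over the anchors. Apply (10) for each $y$, with $b$ samples of norm at most $2$. It shows that $\beta'=\sup_{\|h\|\le1}(\|Xh\|_1-\|X_0h\|_1)$ has mean at most $8/\sqrt b$. Take $\beta=\max\{\sqrt\lambda,\beta'\}$. ∎
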